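# A Short Convergence Proof for a Fischer-Burmeister Smoothing Newton Method for Second-Order-Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the convergence theorems for Sagara's smoothing Newton method for the second-order cone complementarity problem (SOCCP). Let the underlying $C^1$ map $f$ have the uniform Cartesian P-property, or be monotone with a nonempty bounded solution set. Then every infinite sequence generated by the method is bounded and accumulates only at solutions. If the limiting Jacobians are nonsingular, it converges superlinearly. The rate is quadratic if $f$ is also strongly semismooth at the limit. The original proof uses this last hypothesis without stating it, and we show that it cannot be omitted. The local analysis rests on writing the only nonsmooth term of the Fischer-Burmeister function, away from the origin, as the Euclidean norm of a smooth map times a smooth vector. The global analysis rests on shifting each iterate by its own residual.

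## 1. Introduction

Let $f:R^n\to R^n$ be continuously differentiable. The SOCCP asks for $z=(x,y)\in R^n\times R^n$ with

$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad \langle x,y\rangle=0,\qquad y=f(x). \tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, $n=n_1+\cdots+n_m$, and

$$\mathcal K^{l}=\{(p_1,p_2)\in R\times R^{l-1}\mid \|p_2\|\le p_1\}.$$

Fukushima, Luo and Tseng [5] introduced smoothing functions for (1.1). Hayashi, Yamashita and Fukushima [6] built a Newton method on the smoothed natural residual. Sagara [13] gave a counterpart for the Fischer-Burmeister function, with the smoothing parameter controlled from outside. The main result of [13] is the global and quadratic convergence of this method (Theorems 5.1 and 5.2 there). Related Fischer-Burmeister methods are analysed in [8, 9], and Jacobian consistency in [10].

The proof in [13] has three substantial ingredients.

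1. Strong semismoothness of the Fischer-Burmeister function. Sun and Sun [14] derive it from the theory of matrix functions defined by singular values.
2. Jacobian consistency, with a quantitative estimate that supplies a threshold for the smoothing parameter. This takes explicit limiting Jacobians, elements of the B-subdifferential and eigenvalue comparisons.
3. A coercivity theorem of Pan and Chen [11], which assumes a growth condition called Condition A, followed by the mountain pass theorem.

The second ingredient could be avoided by citing strong semismoothness jointly in the variables and the parameter, which is proved in the preprint version of [14]. That would leave the difficulty inside the citation. Our convergence proof uses none of the three. The first two are replaced by the identity (3.4) and Taylor's formula, and the third by the shift in Lemma 3.1. Beyond calculus, we need only the rules for the Jordan product listed in Section 2.2.

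The theorems are proved for an arbitrary product of cones, without Condition A and without the threshold. One correction to [13] is necessary. Its quadratic rate is stated for $f\in C^1$, but its proof uses strong semismoothness of the whole system, and hence of $f$. We state that hypothesis explicitly, and Section 5.3 shows that the quadratic rate can fail without it.

Several of our tools have earlier sources. The computation in (3.4) underlies an inequality that Chen and Tseng [2] used to differentiate the merit function. Our contribution is to use it as a local representation of the square root, from which all the required differential properties follow. The conclusions of Proposition 3.1 are due to Sun and Sun [14], and the cone inclusions in Lemma 3.1 are in [5]. The shift imitates the familiar treatment of the natural residual. For strongly monotone $f$, Condition A can also be removed by combining [6] with the growth comparison of Bi, Pan and Chen [1]. We also use Minty's argument [7] and the usual local Newton argument of Qi and Sun [12], both written out below.

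Section 2 fixes the assumptions and the algebra. Section 3 studies the smoothing function. It also recovers Jacobian consistency, which is not needed afterwards. Section 4 shows how the outside parameter enters the Newton error. Section 5 states the algorithm and proves the convergence theorems. Theorems 3.1, 5.1 and 5.2 are numbered as in [13].

Throughout, $D$ denotes the derivative, "smooth" means $C^\infty$, and $x^i\in R^{n_i}$ is the $i$-th block of $x$.

## 2. Some Preliminaries

### 2.1 Assumptions on $f$

For global convergence we assume one of the following.

**(P)** $f$ has the uniform Cartesian P-property with respect to the blocks of $\mathcal K$. That is, for some $\mu>0$,

$$\max_i\,\langle p^i-q^i,\ f^i(p)-f^i(q)\rangle\ge\mu\|p-q\|^2\qquad\text{for all }p,q\in R^n.$$

**(M)** $f$ is monotone on $R^n$, and the solution set of (1.1) is nonempty and bounded.

Given $x^*$, put

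$$E(x):=f(x)-f(x^*)-Df(x)(x-x^*).$$

Since $f\in C^1$, we have $E(x)=o(\|x-x^*\|)$. For the quadratic rate we assume

**(Q)** $E(x)=O(\|x-x^*\|^2)$ as $x\to x^*$.

For a $C^1$ map, strong semismoothness at $x^*$ means $(Df(x^*+d)-Df(x^*))d=O(\|d\|^2)$. It holds if $Df$ is locally Lipschitz. It implies (Q), because

$$E(x^*+d)=\int_0^1\big(Df(x^*+\theta d)-Df(x^*+d)\big)d\ \mathrm d\theta .$$

### 2.2 Jordan algebra associated with the cone

On $R\times R^{l-1}$ let $p\cdot q=(\langle p,q\rangle,\ p_1q_2+q_1p_2)$, $p^2=p\cdot p$ and $e=(1,0)$. The product is bilinear and commutative, and $\langle p\cdot q,r\rangle=\langle q,p\cdot r\rangle$. The cone $\mathcal K^l$ is self-dual and contains all squares.

For $l\ge2$, choose a unit vector $\omega$ with $p_2=\|p_2\|\omega$. The spectral values and vectors of $p$ are

$$\lambda_\pm=p_1\pm\|p_2\|,\qquad c_\pm=\tfrac12(1,\pm\omega)\in\mathcal K^l .$$

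They satisfy $p\cdot c_\pm=\lambda_\pm c_\pm$ and $\langle p,c_\pm\rangle=\lambda_\pm/2$. We have $p\in\mathcal K^l$ if and only if $\lambda_-\ge0$, and then

$$p^{1/2}=\sqrt{\lambda_+}\,c_++\sqrt{\lambda_-}\,c_-\in\mathcal K^l. \tag{2.1}$$

For $p\neq0$ this equals $(s,p_2/(2s))$, where $s>0$ and $2s^2=p_1+\sqrt{p_1^2-\|p_2\|^2}$. Thus the square root is continuous on $\mathcal K^l$ and smooth in its interior. For $l=1$, the product and the root are the ordinary ones.

By self-duality, $(p,f(p))$ solves (1.1) if and only if

$$p\in\mathcal K\quad\text{and}\quad\langle f(p),q-p\rangle\ge0\ \text{ for all }q\in\mathcal K. \tag{2.2}$$

## 3. The smoothing function and its properties

### 3.1 The smoothing function

For a single cone $\mathcal K^l$, write $\zeta=(z,t)=(x,y,t)$ and define

$$u(\zeta):=(x^2+y^2+2t^2e)^{1/2},\qquad \phi_t(x,y):=x+y-u(\zeta). \tag{3.1}$$

The Fischer-Burmeister function is $\phi_0$. For the product cone, let $\Phi_t(x,y)$ have the blocks $\phi_t(x^i,y^i)$, and put

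$$H_t(z):=\begin{pmatrix}\Phi_t(x,y)\\ f(x)-y\end{pmatrix},\qquad \Psi_t(z):=\tfrac12\|H_t(z)\|^2 .$$

The map $H_t(z)$ is continuous in $(z,t)$, and continuously differentiable for $t>0$.

**Lemma 3.1** *Let $t\ge0$, $r=\phi_t(x,y)$, $a=x-r$ and $b=y-r$. Then*

$$a,b\in\mathcal K^l,\qquad a\cdot b=\tfrac12r^2+t^2e,\qquad \langle a,b\rangle=\tfrac12\|r\|^2+t^2. \tag{3.2}$$

*In particular, every zero of $H_0$ solves (1.1).*

**Proof.** Expanding $(x+y-r)^2=x^2+y^2+2t^2e$ gives the formula for $a\cdot b$. Its first component is the formula for $\langle a,b\rangle$.

We have $b=u-x$, which is clearly nonnegative if $l=1$. For $l\ge2$, let $\lambda$ be the smaller spectral value of $b$ and $c$ its spectral vector. Since $b\cdot(2u-b)=u^2-x^2=y^2+2t^2e\in\mathcal K^l$,

$$0\le\langle c,\ b\cdot(2u-b)\rangle=2\lambda\langle c,u\rangle-\lambda^2/2 .$$

As $\langle c,u\rangle\ge0$, this excludes $\lambda<0$. Hence $b\in\mathcal K^l$, and $a\in\mathcal K^l$ by symmetry. q.e.d.

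### 3.2 A local form of the smoothed Fischer-Burmeister function

**Lemma 3.2** *Every $\bar\zeta\ne0$ has a neighbourhood on which either $u$ is smooth, or*

$$u(\zeta)=A(\zeta)+\|G(\zeta)\|\,c(z),\qquad G(\zeta)=(G_0(z),\sqrt2\,t),\qquad G(\bar\zeta)=0, \tag{3.3}$$

*with smooth maps $A$, $c$ and $G_0$.*

**Proof.** Let

$$w=x^2+y^2+2t^2e=\big(\|x\|^2+\|y\|^2+2t^2,\ \ 2(x_1x_2+y_1y_2)\big).$$

If $w(\bar\zeta)\in\operatorname{int}\mathcal K^l$, then $u$ is smooth near $\bar\zeta$. Otherwise $\|w_2\|=w_1>0$ at $\bar\zeta$. Nearby, $\omega=w_2/\|w_2\|$ and the spectral vectors $c_\pm$ of $w$ are then smooth functions of $z$, and $\lambda_+$ is smooth and positive. The other spectral value vanishes at $\bar\zeta$. Because $\|\omega\|=1$, it is a sum of squares:

$$\lambda_-=w_1-\langle\omega,w_2\rangle=\|x_2-x_1\omega\|^2+\|y_2-y_1\omega\|^2+2t^2. \tag{3.4}$$

By (2.1), we may take $A=\sqrt{\lambda_+}\,c_+$, $c=c_-$ and $G_0=(x_2-x_1\omega,\ y_2-y_1\omega)$. q.e.d.

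For $t>0$ we have $G\neq0$. Regarding $c$ as a function of $\zeta$ and differentiating (3.3), we get

$$Du\,h=DA\,h+\|G\|\,Dc\,h+\Big\langle \frac{G}{\|G\|},\,DG\,h\Big\rangle c . \tag{3.5}$$

**Proposition 3.1**

(a) *$Du$ is bounded on $\{t>0\}$. Hence $u$ is Lipschitz on $\{t\ge0\}$.*

(b) *Fix $\bar\zeta=(\bar z,0)$. As $h=\zeta-\bar\zeta\to0$ with $t>0$,*

$$u(\zeta)-u(\bar\zeta)-Du(\zeta)h=O(\|h\|^2).$$

**Proof.** (a) By Lemma 3.2 and (3.5), the restriction of $Du$ to $\{t>0\}$ is bounded near each point of the unit sphere. The sphere is compact. Since $u$ is positively homogeneous of degree one, $Du$ is constant along rays, and the bound follows.

(b) If $\bar\zeta=0$, the left side vanishes by Euler's identity $Du(\zeta)\zeta=u(\zeta)$. If $u$ is smooth near $\bar\zeta$, use Taylor's formula. In the remaining case, (3.3) and (3.5) turn the left side into

$$\big[A-A(\bar\zeta)-DA\,h\big]+\Big\langle\frac{G}{\|G\|},\ G-DG\,h\Big\rangle c-\|G\|\,Dc\,h ,$$

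where unmarked functions are evaluated at $\zeta$. The maps $A$, $G$, $c$ are smooth and $G(\bar\zeta)=0$, so each of the three terms is $O(\|h\|^2)$. q.e.d.

### 3.3 Jacobian consistency

This subsection is not used later. For a locally Lipschitz map $g$, Clarke's generalized Jacobian $\partial g(\bar z)$ is the convex hull of all limits of $Dg(z)$ as $z\to\bar z$ through points of differentiability. It is nonempty. If $g$ is real valued and has a local minimum at $\bar z$, then $0\in\partial g(\bar z)$ [3, Proposition 2.3.2 and Theorem 2.5.1].

**Theorem 3.1** *For every $\bar z$, the limit of $DH_t(\bar z)$ as $t\downarrow0$ exists and belongs to $\partial H_0(\bar z)$.*

**Proof.** The blocks of $\Phi_t$ depend on disjoint groups of variables, and $f(x)-y$ is $C^1$ and independent of $t$. It is therefore enough to treat $u_t:=u(\cdot,t)$ on one cone.

Let $\bar z=0$. Each $u_t$ is even, so $Du_t(0)=0$ for $t>0$. For the same reason the nonempty convex set $\partial u_0(0)$ is symmetric, so it contains $0$.

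Let $\bar z\ne0$. Only the case (3.3) at $\bar\zeta=(\bar z,0)$ needs an argument. Since $G_0(\bar z)=0$, the last term of (3.5) vanishes at $(\bar z,t)$ for directions $h$ with zero $t$-component. Thus $Du_t(\bar z)\to D_zA(\bar\zeta)$. Put $g=\|G_0\|$. Wherever $g$ is differentiable, $Du_0=D_zA+g\,D_zc+c\,Dg$. Taking limits and convex combinations gives

$$D_zA(\bar\zeta)+c(\bar z)\,\partial g(\bar z)\subset\partial u_0(\bar z).$$

Finally, $0\in\partial g(\bar z)$ because $\bar z$ minimizes $g$. q.e.d.

## 4. The role of the outside parameter

By Proposition 3.1(a), for each ball $B\subset R^{2n}$ there is $L>0$ such that

$$\|H_t(z)-H_{t'}(z')\|\le L\big(\|z-z'\|+|t-t'|\big)\qquad(z,z'\in B,\ \ t,t'\ge0), \tag{4.1}$$

and $\|DH_t(z)\|\le L$ for $z\in B$ and $t>0$. The next estimate shows that $t$ only has to be of the order of the squared error.

**Proposition 4.1** *Let $H_0(z^*)=0$. There is $C>0$ such that, for all $z$ near $z^*$ and all small $t>0$,*

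$$\|H_t(z)-DH_t(z)(z-z^*)\|\le C\big(\|z-z^*\|^2+t\big)+\|E(x)\|.$$

**Proof.** Consider $H_t(z)-H_0(z^*)-DH_t(z)(z-z^*)$. Its last $n$ components are $E(x)$. In a block of $\Phi_t$ the linear part $x+y$ cancels. With $\zeta=(z,t)$ and $\zeta^*=(z^*,0)$ restricted to that block, what remains is

$$-\big[u(\zeta)-u(\zeta^*)-Du(\zeta)(\zeta-\zeta^*)\big]-t\,D_tu(\zeta).$$

By Proposition 3.1, the bracket is $O(\|z-z^*\|^2+t^2)$ and the last term is $O(t)$. q.e.d.

## 5. Algorithm and its Properties

### 5.1 Algorithm

**Algorithm 5.1**

**Step 0.** Fix $\eta,\rho\in(0,1)$, $\bar\eta\in(0,\eta]$, $\sigma\in(0,1/2)$, $\kappa>0$, $\beta_0>0$ and $z^{(0)}\in R^{2n}$. Put $\beta_k=\beta_0\eta^k$ for all $k$. Start with $k=0$.

**Step 1.** Stop if $H_0(z^{(k)})=0$. Otherwise take $t_0=\|H_0(z^{(0)})\|$ if $k=0$, and for $k\ge1$ take any $t_k$ with

$$0<t_k\le\min\{\kappa\|H_0(z^{(k)})\|^2,\ t_0\bar\eta^k\}. \tag{5.1}$$

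**Step 2.** Starting from $v=z^{(k)}$, repeat the following.

- **2.1.** Solve $H_{t_k}(v)+DH_{t_k}(v)d=0$.
- **2.2.** If $\|H_{t_k}(v+d)\|\le\beta_k$, leave Step 2 with $z^{(k+1)}=v+d$.
- **2.3.** Replace $v$ by $v+\alpha d$, where $\alpha$ is the largest of $1,\rho,\rho^2,\dots$ with $\Psi_{t_k}(v+\alpha d)\le(1-2\sigma\alpha)\Psi_{t_k}(v)$.
- **2.4.** If $\|H_{t_k}(v)\|\le\beta_k$, leave Step 2 with $z^{(k+1)}=v$.

**Step 3.** Increase $k$ by one and return to Step 1.

In [13], $t_k$ is the minimum of the two numbers in (5.1) and a third positive threshold, so that rule is a special case. Step 2.0 of [13] prints $z^{(0)}$ as the starting point of the inner loop. We read it as $z^{(k)}$, as the proof of Theorem 5.2 there requires.

As in [13], the theorems concern an infinite sequence generated by the algorithm. The Appendix, which their proofs do not use, checks that the Newton equations are solvable under (P) or (M), and that Step 2 terminates under (P).

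### 5.2 Convergence

**Lemma 5.1** *Let $z^{(k)}\in R^{2n}$ and $\tau_k\ge0$ be arbitrary sequences. Then $\{z^{(k)}\}$ is bounded in each of the following cases.*

(a) *(P) holds, and $\tau_k$ and $H_{\tau_k}(z^{(k)})$ are bounded.*

(b) *(M) holds, and $\tau_k$ and $H_{\tau_k}(z^{(k)})$ tend to zero.*

**Proof.** We suppress the index $k$ and put

$$r=\Phi_\tau(x,y),\qquad a=x-r,\qquad b=y-r,\qquad s=f(x)-y+r .$$

By Lemma 3.1,

$$a,b\in\mathcal K,\qquad \langle a,b\rangle=\tfrac12\|r\|^2+m\tau^2,\qquad f(a+r)=b+s .$$

The quantities $r$, $s$ and $\langle a,b\rangle$ are bounded in case (a) and tend to zero in case (b). Since $f$ is continuous, it suffices to bound $a$.

(a) Apply (P) to the points $a+r$ and $r$. As $\langle a^i,b^i\rangle\le\langle a,b\rangle$ for every $i$,

$$\mu\|a\|^2\le\langle a,b\rangle+\|a\|\,\|s-f(r)\|.$$

Hence $a$ is bounded.

(b) Suppose that $\|a\|\to\infty$ and $a/\|a\|\to d$ along a subsequence. Then $d\in\mathcal K$ and $\|d\|=1$. Fix $q\in\mathcal K$. Monotonicity at the points $q+r$ and $a+r$, together with $\langle b,q\rangle\ge0$, gives

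$$0\le\langle f(q+r)-b-s,\ q-a\rangle\le\langle f(q+r)-s,\ q-a\rangle+\langle a,b\rangle .$$

Dividing by $\|a\|$ and passing to the limit, we obtain $\langle f(q),d\rangle\le0$.

Let $(\bar x,f(\bar x))$ be a solution, and let $p=\bar x+\gamma d\in\mathcal K$ with $\gamma\ge0$. For all $q\in\mathcal K$,

$$\langle f(q),q-p\rangle\ge\langle f(q),q-\bar x\rangle\ge\langle f(\bar x),q-\bar x\rangle\ge0 .$$

Replace $q$ by $p+\theta(q-p)$, divide by $\theta$, and let $\theta\downarrow0$. This gives (2.2). So $(p,f(p))$ is a solution for every $\gamma\ge0$, contrary to (M). q.e.d.

**Theorem 5.1** *Let $f\in C^1$ satisfy (P) or (M), and let $\{z^{(k)}\}$ be an infinite sequence generated by Algorithm 5.1. Then $\{z^{(k)}\}$ is bounded. Every accumulation point is a zero of $H_0$, and hence a solution of (1.1).*

**Proof.** We have $\|H_{t_{k-1}}(z^{(k)})\|\le\beta_{k-1}\to0$ and $t_{k-1}\to0$. Lemma 5.1 gives boundedness. Continuity of $H_t(z)$ in $(z,t)$ and Lemma 3.1 give the rest. q.e.d.

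**Theorem 5.2** *In the setting of Theorem 5.1, suppose that every accumulation point of $J_k:=DH_{t_k}(z^{(k)})$ is nonsingular. Then $z^{(k)}$ converges Q-superlinearly to a solution $z^*=(x^*,y^*)$, and for large $k$ Step 2 consists of one full Newton step. If (Q) holds at $x^*$, in particular if $f$ is strongly semismooth there, the convergence is Q-quadratic.*

**Proof.** Let $z^*$ be an accumulation point, so that $H_0(z^*)=0$, and put $\varepsilon_k=\|z^{(k)}-z^*\|$. Take $L$ as in (4.1) for a ball centred at $z^*$ that contains all iterates. The $J_k$ are bounded and have only nonsingular accumulation points. So there are $M$ and $k_0\ge1$ with $\|J_k^{-1}\|\le M$ for $k\ge k_0$. The first point tested in Step 2 is

$$\hat z^{(k)}=z^{(k)}-J_k^{-1}H_{t_k}(z^{(k)}).$$

Consider any $k\ge k_0$ for which $\varepsilon_k$ is small. All estimates below are uniform in such $k$. By (5.1) and (4.1), $t_k\le\kappa L^2\varepsilon_k^2$. Proposition 4.1 therefore gives

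$$\|\hat z^{(k)}-z^*\|\le M\|H_{t_k}(z^{(k)})-J_k(z^{(k)}-z^*)\|\le C_1\varepsilon_k^2+M\|E(x^{(k)})\|=o(\varepsilon_k). \tag{5.2}$$

In particular, $\|\hat z^{(k)}-z^*\|\le\varepsilon_k/2$. Since $t_k$ and $t_{k-1}$ lie in $(0,t_0\eta^{k-1}]$, it follows that

$$\varepsilon_k\le2\|\hat z^{(k)}-z^{(k)}\|\le2M\|H_{t_k}(z^{(k)})\|\le2M\big(\beta_{k-1}+L|t_k-t_{k-1}|\big)\le C_2\beta_k .$$

On the other hand,

$$\|H_{t_k}(\hat z^{(k)})\|\le L\big(\|\hat z^{(k)}-z^*\|+t_k\big)=o(\varepsilon_k).$$

For small $\varepsilon_k$ this is at most $\varepsilon_k/C_2\le\beta_k$, so Step 2.2 accepts $\hat z^{(k)}$.

Thus there is $\delta>0$ such that $k\ge k_0$ and $\varepsilon_k\le\delta$ imply $z^{(k+1)}=\hat z^{(k)}$ and $\varepsilon_{k+1}\le\varepsilon_k/2$. Some index meets these conditions because $z^*$ is an accumulation point, and then every later index does. Hence $z^{(k)}\to z^*$. Now (5.2) gives $\varepsilon_{k+1}=o(\varepsilon_k)$, and under (Q) it gives $\varepsilon_{k+1}=O(\varepsilon_k^2)$. q.e.d.

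### 5.3 An example

Condition (Q) cannot be dropped. Let $n=1$, write $s=x-1$, and take $f(x)=s+s|s|^{1/2}$. This map is $C^1$ and strongly monotone, and the only solution is $z^*=(1,0)$. Here $E(x)=-\frac12s|s|^{1/2}$.

Let $s\neq0$ be small, $|y|\le|s|$ and $0<t\le2|s|$. Near $(z^*,0)$ the function $\phi_t(z)$ is smooth in $(z,t)$ and even in $t$. Therefore

$$H_t(z)-DH_t(z)(z-z^*)=\begin{pmatrix}O(s^2)\\ E(x)\end{pmatrix},\qquad DH_t(z)=\begin{pmatrix}0&1\\1&-1\end{pmatrix}+O(|s|^{1/2}).$$

So the Newton point satisfies

$$\hat z-z^*=\big(\tfrac12s|s|^{1/2},\,0\big)+O(s^2),\qquad \|H_t(\hat z)\|=O(|s|).$$

Start from $z^{(0)}=(1+s_0,0)$ with $s_0>0$ sufficiently small. By induction every full step is accepted, and

$$0<|s_k|\le\eta^ks_0,\qquad |y^{(k)}|\le|s_k|,\qquad t_k\le2|s_k| .$$

The matrices $J_k$ tend to a nonsingular limit, but $\varepsilon_{k+1}/\varepsilon_k^{3/2}\to1/2$. The order of convergence is exactly $3/2$ for every choice allowed by (5.1), including that of [13].

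## Appendix

### A Solvability of Step 2

The nonsingularity statement below goes back to [5] for monotone $f$, and the termination argument is the standard one for the damped Newton method. We include them to show that Condition A is not needed here either.

We use one classical fact. For every $p$, the quadratic representation $Q_pb:=2p\cdot(p\cdot b)-p^2\cdot b$ maps $\mathcal K^l$ into itself. This is [4, Proposition III.2.2] for invertible $p$, and follows for all $p$ by continuity.

**Proposition A.1** *If $f$ is monotone or satisfies (P), then $DH_t(z)$ is nonsingular for all $z$ and all $t>0$. Under (P), Step 2 ends after finitely many passes.*

**Proof.** Work first in one block, with $a,b$ as in Lemma 3.1. By (3.2), for every $p$,

$$2\langle a\cdot p,\ b\cdot p\rangle=\langle a,Q_pb\rangle+\langle a\cdot b,\ p^2\rangle\ge t^2\|p\|^2 .$$

In particular, $p\mapsto a\cdot p$ is invertible. Suppose that $D\phi_t(z)(\xi,\xi')=0$. Differentiating $u^2=x^2+y^2+2t^2e$ gives $b\cdot\xi+a\cdot\xi'=0$. Write $\xi=a\cdot p$ and take the inner product with $p$. Then $\langle\xi,\xi'\rangle=-\langle a\cdot p,b\cdot p\rangle$, which is negative unless $\xi=0$.

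Now let $DH_t(z)(\xi,\xi')=0$, so that $\xi'=Df(x)\xi$. Monotonicity gives $\sum_i\langle\xi^i,\xi'^i\rangle\ge0$, while (P) gives $\max_i\langle\xi^i,\xi'^i\rangle\ge\mu\|\xi\|^2$. In both cases $\xi=0$, and hence $\xi'=0$.

Assume (P), write $t=t_k$, and suppose that Step 2 never ends. Its points $v$ stay in a level set of $\Psi_t$, which is compact by Lemma 5.1(a). On this set the Newton directions are bounded, and

$$D\Psi_t(v)d=-2\Psi_t(v)<-\beta_k^2$$

after the first pass. Since $D\Psi_t$ is uniformly continuous on bounded sets, the step sizes in Step 2.3 are bounded away from zero. Then $\Psi_t(v)\to0$ geometrically, contradicting $\|H_t(v)\|>\beta_k$. q.e.d.
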